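# GoldenRank: An Optimal Single Ranking for Batch Selection at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BatchRank algorithm selects samples for annotation by ranking the column sums of a symmetric non-negative matrix. The weight that its batch leaves out is at most twice the minimum possible. The ranking does not depend on the batch size, so one list meets this guarantee for all sizes at once. We ask how good such a list can be, and show that the answer is exactly the golden ratio $\varphi=(1+\sqrt5)/2$. Every matrix has a ranking within a factor $\varphi$ of the optimum at every batch size, and no smaller constant suffices. Equivalently, every weighted graph has a vertex order in which each prefix touches at most $\varphi$ times the least edge weight touched by a set of that size. The construction converts an $\alpha$-approximation for a fixed batch size into a ranking of ratio $\alpha\varphi$. For matrices derived from a hierarchy, it attains the ratio $\varphi$ in cubic time.

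**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Batch Selection, Ranking, Incremental Optimization

## 1. INTRODUCTION

A ranked list is a convenient output for an active learner, because annotators can work down the list until their budget runs out. Optimal batches of different sizes need not be nested, however. A list therefore sacrifices some quality, even if unlimited computation is spent on it.

Chakraborty *et al.* [4] encode informativeness and diversity in a symmetric non-negative matrix $D$. They measure a batch with indicator vector $m$ by the loss $\|D\|_1-m^TDm$. Their Theorem 1 shows that the $k$ largest column sums give at most twice the optimal loss. The factor 2 is also a computational barrier under the Small Set Expansion Hypothesis [7]. That barrier concerns a single batch size, and says nothing about whether better rankings exist.

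In this paper, we determine the exact cost of using one ranking for all batch sizes. We give an algorithm, GoldenRank, that lowers the ratio from 2 to $\varphi\approx1.618$ (Theorem 1), and we prove a matching lower bound (Theorem 2). We have not found this question, or any bound below 2 for it, in earlier work. GoldenRank calls a solver for the fixed-size problem, so we do not claim polynomial time for arbitrary matrices. It is polynomial whenever that solver is, as happens for hierarchical matrices (Corollary 1).

## 2. RELATED WORK

We first review the problem for one batch size and then the work on nested solutions.

**Fixed Batch Size:** View $D$ as a weighted graph with loops. The loss is the weight of the edges touching the discarded vertices, and minimizing it is the Min $k$-Vertex Cover problem. Choosing the vertices of least degree gives a 2-approximation. Gandhi and Kortsarz [7] showed that every constant factor below 2 is hard under the Small Set Expansion Hypothesis. Manurangsi [12] gave a parameterized approximation scheme. The density decomposition [13], or principal partition, gives nested optimal sets, but only at certain sizes. Farhadi *et al.* [6] used it to approximate the *sum* of the prefix losses within a factor of 2.

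**Nested Solutions:** Lin *et al.* [11] developed a general cost-doubling method, which yields ratio 4 for our loss. Bernstein *et al.* [2] gave a general theory for maximization. Few exact constants are known. The constant for weighted matchings is $\sqrt2$ [8], while Bienkowski *et al.* [3] obtained bounds of 1.25 and about 1.373 for submodular maximization. Kozma [10] recently asked the analogue of our question for $k$-center. There, balancing two sizes gives a lower bound of $\varphi$, but using many sizes raises it to 2. Our lower bound uses the same standard two-size balancing. Our main result is that, for the BatchRank loss, further sizes force nothing worse.

We borrow the use of whole solutions as building blocks [2, 11], minimum-degree peeling [1], and the pricing of elements from the analysis of greedy set cover [5]. Density objectives with a size bias appear in [9]. The new ingredients are a bias that weakens as loss accumulates, and the invariant in Lemma 3.

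## 3. PROPOSED FRAMEWORK

### 3.1 Problem Set-up

Let $V$ be a set of $n$ samples, and let $D=(d_{ij})$ be symmetric and non-negative. For a set $S$ of *discarded* samples, define

$$f(S)=\sum_{(i,j):\ i\in S\text{ or }j\in S}d_{ij}.$$

This equals $\|D\|_1-m^TDm$ when $m$ is the indicator vector of the batch $V\setminus S$. Let $\mathrm{OPT}_t=\min_{|S|=t}f(S)$.

Write $f(R\mid S)=f(S\cup R)-f(S)$. This quantity is non-negative, non-decreasing in $R$ and non-increasing in $S$. For $R\subseteq V\setminus S$, it is the loss of $R$ in the principal submatrix on $V\setminus S$.

**Ranking Criterion:** Let $S_t$ consist of the $t$ lowest samples in a ranking, so that the batch of size $k$ is $V\setminus S_{n-k}$. The ranking has *ratio* $\rho$ if $f(S_t)\le\rho\,\mathrm{OPT}_t$ for every $t$.

**Fixed-Size Solver:** For $\alpha\ge1$, an *$\alpha$-solver* takes a set $S$ and a size $r$. It returns an $r$-element set $R\subseteq V\setminus S$ for which $f(R\mid S)$ is at most $\alpha$ times the minimum. Exhaustive search is a 1-solver.

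### 3.2 The GoldenRank Algorithm

The ranking is built from the bottom, one block at a time. The first samples of a block can cost twice the block's average. The score therefore favors cheap blocks until enough loss has accumulated to absorb this excess.

---

**Algorithm 1** GoldenRank

**Require:** Matrix $D$ and an $\alpha$-solver

Start with $S=\emptyset$, and repeat the following round until $S=V$.

1. Set $F=f(S)$.
2. For $j=1,\dots,n-|S|$, obtain a $j$-element set $R_j$ from the solver, and put $c_j=f(R_j\mid S)$.
3. Call every size $j\ge2$ *eligible*. Size 1 is eligible if only one sample remains, or if $\varphi c_1\le c_2$.
4. Choose an eligible size $r$ minimizing the score $\dfrac{c_r}{r}\sqrt{c_r+5F}$.
5. Move the samples of $R_r$ into $S$ one at a time, always taking one that increases $f$ least. Give it the lowest unused rank.

---

Within a round, $S$ and $F$ denote their values at its start. We write $R=R_r$ and $c=c_r$, and call $\pi=c/r$ the *price* of each sample in $R$. Let $\psi_u$ be the increase in $f$ caused by the first $u$ samples of $R$.

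**LEMMA 1.** *In every round:*

(a) *If $r\ge2$, then $2\pi\le c_2$. Whenever at least two samples remain, $\pi\le c_2/\varphi$.*

(b) *Every $O\subseteq R$ satisfies $\alpha f(O\mid S)\ge\pi|O|$.*

(c) *We have $\psi_1\le2\pi$, and $\psi_u\le\dfrac{32uc}{15r+8u}$ for $2\le u\le r$.*

PROOF. We claim that $c_j\ge j\pi$ for every eligible $j\le r$. This is immediate if $c_j\ge c$. Otherwise $c>0$, and the claim follows from

$$\pi\sqrt{c+5F}\le\frac{c_j}{j}\sqrt{c_j+5F}\le\frac{c_j}{j}\sqrt{c+5F}.$$

Taking $j=2$ proves (a) for $r\ge2$. For $r=1$, (a) is the eligibility rule.

If size 1 is ineligible, then $c_1>c_2/\varphi\ge\pi$. Thus $c_j\ge j\pi$ for all $j\le r$. For non-empty $O$ we have $c_{|O|}\le\alpha f(O\mid S)$, which proves (b).

Part (c) is trivial for $r=1$, so let $r\ge2$. Suppose that $j\ge2$ samples of $R$ have yet to be moved, and that moving all of them would cost $W$. A matrix entry involves at most two samples, so their individual costs sum to at most $2W$. The cheapest costs at most $2W/j$, and the rest then cost at least $W(j-2)/j$ together. Multiplying these factors gives

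$$\psi_u\le c\left(1-\frac{(r-u)(r-u-1)}{r(r-1)}\right)=\pi u\left(2-\frac{u-1}{r-1}\right)$$

for $u<r$. The bound also holds for $u=r$, since $\psi_r=c$. In particular, $\psi_1\le2\pi$.

For $u\ge2$, put $h=r/u\ge1$. The inequality $(u-2)(h-1)\ge0$ is equivalent to $\frac{u-1}{r-1}\ge\frac1{2h-1}$. Hence

$$\psi_u\le\frac{c(4h-3)}{h(2h-1)}\le\frac{32c}{15h+8}.$$

The last step is equivalent to $4h^2-19h+24\ge0$, and this quadratic has negative discriminant. □

**LEMMA 2.** *In every round, $F+\psi_1\le\varphi(F+c_1)$.*

PROOF. If $r=1$, then $\psi_1=c_1$. If size 1 is ineligible, Lemma 1 gives $\psi_1\le2\pi\le c_2<\varphi c_1$.

In the remaining case, $r\ge2$ and size 1 is eligible. Since $c\ge2\pi$, comparing the two scores gives

$$(2\pi)^2(2\pi+5F)\le4c_1^2(c_1+5F).$$

Put $p=\varphi c_1+F/\varphi$. Expanding and dropping the $F^3$ terms,

$$\begin{aligned}
p^2(p+5F)&\ge\varphi^3c_1^3+(5\varphi^2+3\varphi)c_1^2F+(10+3/\varphi)c_1F^2\\
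&\ge4c_1^2(c_1+5F)+c_1\left(0.2c_1^2-2.1c_1F+11F^2\right).
\end{aligned}$$

The last term is non-negative because $2.1^2<4\cdot0.2\cdot11$. The function $x^2(x+5F)$ is strictly increasing for $x\ge0$, so $\psi_1\le2\pi\le p$. Finally, $F+p=\varphi(F+c_1)$. □

### 3.3 Solution Bound of GoldenRank

Fix a set $A$ of size $t\ge1$ with $\alpha f(A)\le1$. At the start of any round with $|S|<t$, define

$$u=t-|S|,\qquad \ell=|A\setminus S|,\qquad a=\alpha f(A\mid S),\qquad \zeta=\frac{au}{\ell}.$$

Then $1\le u\le\ell$ and $a\le1$. The quantity $\zeta$ is the cost of $u$ more samples at the average rate $a/\ell$ offered by $A$.

The set $A\setminus S$ is a candidate of size $\ell$, so $c_\ell\le a$. When $\ell\ge2$, this size is eligible, and the choice of $r$ gives

$$\pi\sqrt w\le\frac a\ell,\qquad\text{where}\quad w=\frac{c+5F}{1+5F}.\tag{1}$$

Let primes denote values after the round, and put $O=A\cap R$. We have

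$$f(A\mid S)=f(O\mid S)+f(A\mid S\cup O)\ge f(O\mid S)+f(A\mid S\cup R).$$

Lemma 1(b) therefore yields

$$a'\le a-\pi|A\cap R|.\tag{2}$$

**LEMMA 3.** *At the start of every round with $|S|<t$,*

$$F+1.2\,\zeta\le1.318.\tag{3}$$

PROOF. Let $X(F)=0.925F-F/(1+5F)$. We show by induction that $X(F)+\zeta\le1$. Initially $F=0$ and $\zeta=a\le1$.

Consider a round with $r<u$. Then $\ell\ge2$, so (1) applies. Put $j=|A\cap R|\le r$ and $p=\min(\pi,a/\ell)$. We have

$$\frac{u'}{\ell'}=\frac{u-r}{\ell-j}\le\frac{u-j}{\ell-j}\le\frac u\ell.$$

By (2), $a'\le(a-\ell p)+\ell'p$. Since $a-\ell p\ge0$,

$$\zeta'\le(a-\ell p)\frac u\ell+pu'=\zeta-rp\le\zeta-c\min(1,\sqrt w),$$

where the last step uses (1). On the other hand,

$$X(F+c)-X(F)=c\left(0.925-\frac1{(1+5F)(1+5F+5c)}\right)\le c\min(1,\sqrt w).$$

This inequality is immediate for $c\ge1$, because then $w\ge1$. For $c<1$, it is Lemma 4 in the Appendix. The induction is complete.

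To obtain the linear form, observe that

$$0.098+0.09F-\frac F{1+5F}=\frac{(15F-7)^2}{500(1+5F)}\ge0.$$

Thus $0.835F+\zeta\le1.098$. Multiplying by 1.2 gives (3). □

We can now prove the main result.

**THEOREM 1.** *For every symmetric non-negative matrix, GoldenRank with an $\alpha$-solver satisfies*

$$f(S_t)\le\alpha\varphi\,\mathrm{OPT}_t\qquad\text{for all }t.$$

*In particular, every such matrix has a ranking of ratio $\varphi$.*

PROOF. A run on $D$ is also a valid run on every positive multiple of $D$. It therefore suffices to prove $f(S_t)\le\varphi$ whenever some set $A$ of size $t\ge1$ has $\alpha f(A)\le1$. Taking arbitrarily large multiples covers the case $\mathrm{OPT}_t=0$.

Consider the round that discards the $t$-th sample. In this round $1\le u\le r$ and $f(S_t)=F+\psi_u$.

**Case 1: $u=1$ and $\ell=1$.** Here $S\subset A$, so $F+c_1\le F+a\le\alpha f(A)\le1$. Lemma 2 gives the bound.

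**Case 2: $u=1$ and $\ell=2$.** Exactly one sample $z\in S$ lies outside $A$. Let $\pi_z$ be its price. The prices of all samples in $S$ sum to $F$, so summing (2) over the earlier rounds gives $F+a\le1+\pi_z$.

In the round that discarded $z$, the pair $A\setminus S$ was available. That round therefore had $c_2\le\alpha f(A)\le1$, and Lemma 1(a) gives $\pi_z\le1/\varphi$.

In the current round, $\psi_1\le c_2\le a$. The first inequality follows from Lemma 1 if $r\ge2$, and from eligibility if $r=1$. Hence $F+\psi_1\le1+1/\varphi=\varphi$.

In both remaining cases $\ell\ge2$, so (1) applies. Since $\psi_u\le c$, we may assume $F+c>\varphi>1.618$. By (3), $F\le1.318$. Thus $c>0$ and

$$w>\frac{1.618+4F}{1+5F}\ge\frac{6.89}{7.59}>\frac{400}{441}.$$

Together with (1), this gives

$$\pi u\le\frac\zeta{\sqrt w},\qquad\frac1{\sqrt w}\le1.05.\tag{4}$$

**Case 3: $u=1$ and $\ell\ge3$.** Now $\zeta\le1/3$. By Lemma 1(c), (4) and (3),

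$$F+\psi_1\le F+2.1\zeta\le1.318+0.9\zeta\le1.618.$$

**Case 4: $u\ge2$.** For positive $Y,Z$ and any real $s$, the Cauchy–Schwarz inequality gives $(1/Y+1/Z)^{-1}\le(1-s)^2Y+s^2Z$. By Lemma 1(c) and (4),

$$\psi_u\le\left(\frac{15}{32\pi u}+\frac1{4c}\right)^{-1}\le\frac{32(1-s)^2}{15\sqrt w}\,\zeta+4s^2c.\tag{5}$$

If $c\le1$, take $s=0.27$. The coefficient of $\zeta$ is at most $2.24\cdot0.5329<1.2$, and $4s^2c<0.3$. Then (3) gives $F+\psi_u\le1.618$.

If $c>1$, put

$$y=\sqrt w-1>0,\qquad v=w-1=y^2+2y,\qquad s=\frac1{19y+4},\qquad K=1+20s^2v.$$

Direct expansion gives

$$9\sqrt w\,K-16(1-s)^2=s^2y\,(3429y^2-619y+48)\ge0,\tag{6}$$

$$0.3-s^2(4+30.36v)=s^2(77.94y^2-15.12y+0.8)\ge0.\tag{7}$$

Both inequalities hold because the quadratics have negative discriminants. By (6), the coefficient of $\zeta$ in (5) is at most $1.2K$. The definition of $w$ gives $c=1+v+5vF$. Therefore

$$\begin{aligned}
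F+\psi_u&\le K(F+1.2\zeta)+4s^2(1+v)\\
&\le1.318+s^2(4+30.36v)\\
&\le1.618<\varphi.
\end{aligned}$$

The second line uses (3), and the third uses (7). □

## 4. EXAMPLES AND RESULTS

We evaluate the framework through exact examples. Call $D$ *hierarchical* if the samples are the leaves of a rooted tree and, for $i\ne j$, the entry $d_{ij}$ depends only on the lowest common ancestor of $i$ and $j$. The diagonal may hold any non-negative values. All the examples below are hierarchical. Entries are extended by symmetry, and unspecified entries are zero.

### 4.1 Competing Algorithms

Three simpler rules fail to improve on the factor 2. Take three samples with $d_{12}=1$ and $d_{33}=1+\varepsilon$, so that $\mathrm{OPT}_1=1+\varepsilon$ for small $\varepsilon>0$. The column-sum ranking first discards sample 1 or 2, at a loss of 2. So does the rule that always takes a block of least average cost.

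The third rule always discards the cheapest single sample. With four samples, $d_{12}=1$ and $d_{33}=d_{44}=2-\varepsilon$, it has $f(S_2)=4-2\varepsilon$, whereas $\mathrm{OPT}_2=2$.

### 4.2 Solution Quality Analysis

Two consecutive batch sizes already force the ratio in Theorem 1.

**THEOREM 2.** *For every $n\ge3$ and $1\le k\le n-2$, there is a hierarchical matrix on which every ranking incurs at least $\varphi$ times the optimal loss at batch size $k$ or $k+1$. Both optimal losses are positive.*

PROOF. Set $d_{11}=1/\varphi$ and $d_{23}=1/2$. Give $k-1$ further samples the diagonal entry 2, and give the remaining $b=n-k-2$ samples zero rows. Then $\mathrm{OPT}_{b+1}=1/\varphi$ and $\mathrm{OPT}_{b+2}=1$.

Suppose that $f(S_{b+1})<\varphi\,\mathrm{OPT}_{b+1}=1$. Then $S_{b+1}$ consists of sample 1 and the zero rows. Any further sample adds at least 1 to the loss, so $f(S_{b+2})\ge1/\varphi+1=\varphi$. □

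This example relies on a few large entries. A constant gap remains when every row carries only an $O(1/n)$ share of the weight.

**PROPOSITION 1.** *Let $V=P\sqcup Q$, with $|P|=3L$ and $|Q|=7L$. Let $D$ be constant on $P\times P$ with total weight $0.51$, and constant on $Q\times Q$ with total weight $1$. For every $L\ge1$, no ranking has ratio $1.32$.*

PROOF. We have $\mathrm{OPT}_{3L}\le0.51$ and $\mathrm{OPT}_{7L}\le1$. Discarding a fraction $\xi$ of either part loses the fraction $g(\xi)=2\xi-\xi^2$ of its weight.

If $S_{3L}$ contains a fraction $\xi\le1/2$ of $P$, its loss is $0.51g(\xi)+g(3(1-\xi)/7)$. This function is concave and exceeds $1.32\cdot0.51$ at both ends of $[0,1/2]$.

Otherwise $S_{7L}$ contains a fraction $\xi\ge1/2$ of $P$, and its loss is $0.51g(\xi)+1-(3\xi/7)^2$. This function is concave and exceeds $1.32$ at both ends of $[1/2,1]$. □

### 4.3 Computation Time Analysis

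GoldenRank has at most $n$ rounds and makes $O(n^2)$ solver calls. Scores can be compared after squaring. Hence a polynomial-time $\alpha$-approximation, on any class of matrices closed under principal submatrices, gives a polynomial-time ranking of ratio $\alpha\varphi$ on that class. For unrestricted matrices, rankings of ratio $\varphi$ exist, but finding one of ratio $2-\varepsilon$ is hard under the hypothesis used in [7].

**COROLLARY 1.** *Given a hierarchical matrix and its tree, a ranking of ratio $\varphi$ can be computed in $O(n^3)$ arithmetic operations. This ratio is optimal for the class.*

PROOF. In each round, restrict the tree to the remaining samples and make it binary, copying the value of any node that is split. Let $G_x(i)$ be the maximum of $m^TDm$ over batches of $i$ leaves below node $x$. At a leaf, $G_x(0)=0$ and $G_x(1)=d_{xx}$. At a node with value $\delta_x$ and children $x_1,x_2$,

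$$G_x(i)=\max_{i_1+i_2=i}\left[G_{x_1}(i_1)+G_{x_2}(i_2)+2\delta_xi_1i_2\right].$$

The work at $x$ is proportional to the number of leaf pairs whose lowest common ancestor is $x$. Thus $O(n^2)$ operations give optimal batches of all sizes, and their complements give the sets $R_j$. Step 5 also takes $O(n^2)$ operations if the individual costs are maintained. Theorems 1 and 2 complete the proof. □

## 5. CONCLUSION AND FUTURE WORK

We showed that the worst-case cost of serving every batch size with one ranking is exactly the golden ratio, both for general and for hierarchical matrices. Three related constants remain undetermined here:

- When individual rows carry negligible weight, our bounds are 1.32 and $\varphi$.
- Our lower bounds do not cover matrices of kernel distances, where the constant may be smaller.
- For randomized rankings judged by expected loss, the constant lies between $4/3$ and $\varphi$. For the lower bound, set $d_{11}=1/2$ in the three-sample instance of Theorem 2. Discarding sample 1 first with probability $p$ gives ratio at least $\max(2-p,\,1+p/2)\ge4/3$.

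## APPENDIX

## A. THE INEQUALITY BEHIND THE INVARIANT

Lemma 3 uses the following fact with $N=1+5F$.

**LEMMA 4.** *Let $N\ge1$, $0\le c<1$ and $w=1-(1-c)/N$. Then*

$$\sqrt w+\frac1{N(N+5c)}\ge0.925.$$

PROOF. Put $x=\sqrt w$. We may assume $x\le0.925$. Eliminating $c$ gives

$$Z:=N(N+5c)=N\big(5-(4-5w)N\big),\qquad1\le N\le\frac1{1-w}.$$

For fixed $w$, the derivative of $Z$ with respect to $N$ is $5-2(4-5w)N$.

If $w\le0.3$, the derivative is non-positive throughout the range, so $Z\le1+5x^2$. The claim follows from

$$1+(1+5x^2)(x-0.925)\ge5x(x-0.4625)^2+0.075-0.07x>0.$$

If $0.3\le w\le0.6$, maximizing over all real $N$ gives $1/Z\ge4(4-5w)/25$. The function $\sqrt w+4(4-5w)/25$ is concave. Its endpoint values, $\sqrt{0.3}+0.4$ and $\sqrt{0.6}+0.16$, both exceed $0.93$.

If $w\ge0.6$, the derivative is non-negative throughout the range, so $Z\le(1-x^2)^{-2}$. The claim follows from

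$$x+(1-x^2)^2-0.925=\left(x-\frac56\right)^2\left(x^2+\frac53x+\frac1{12}\right)+\frac{0.925-x}{54}\ge0.\qquad\square$$
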